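\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\def\Pr{{\sf Pr}}
\def\E{{\sf E}}
\def\ve{\varepsilon}
\def\K{{\mathcal K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\begin{document}

\title{The Size--Depth Trade-off for\\ Iterative Constructions of Staircases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papadimitriou, Petti and Vempala showed that iterating a fixed distribution on AND/OR trees can approximate staircase functions of the fraction of inputs that fire. They placed no bound on the size of the trees. We determine how small the trees can be, and what small trees cost in depth, when the levels have infinite width. A staircase with $k$ jumps whose steps meet the diagonal is the exact limit of a construction with $2k+1$ leaves per tree, and of none with fewer. However, small trees converge slowly. With at most $d\ge 2k+1$ leaves, the least number of levels needed to round the input fraction approximately to a multiple of $1/k$ is, up to constant factors,
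\[
\exp\left(\Theta\left((k^{\alpha}/d)^{1/(\alpha-1)}\right)\right),
\]
where $\alpha=\log_{\sqrt5-1}2\approx 3.27$ is Valiant's amplification exponent. The lower bound holds wherever the steps are placed. It rests on an extension of Boppana's amplification bound to the complex plane. We also find exactly which thresholds admit quadratic convergence with $d\ge4$ leaves, answering a question of the same authors.
\end{abstract}

\section{Introduction}

\paragraph{Computing with little coordination.}
\citet{PPV} proposed iterative constructions as a model of what the cortex might build without global control. Each new item draws a small AND/OR tree from a fixed distribution and attaches its leaves to random items of the preceding level. The size of the tree measures the coordination required, and the number of levels measures time. Three leaves are enough to obtain any threshold of the fraction of inputs that fire.

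The same process can also sort its inputs into many categories. As the input fraction grows, the activity of a high level can stay flat, jump, and stay flat again. \citet[Theorem 4.10]{PPV} showed that any staircase whose steps meet the line $y=x$ can be approximated in this way. Their building blocks are themselves sharp threshold formulas, which grow as the required accuracy increases. This leaves open whether a construction with small blocks can form many categories, and how long it would take.

\paragraph{Amplification by monotone formulas.}
Iterating a single monotone function other than a projection gives at most one jump \citep{MS}. The limits and rates of such processes were studied by \citet{BP}. \citet{Valiant} iterated $(A\vee B)\wedge(C\vee D)$ to amplify a gap of $1/k$ to a constant with $O(k^{\alpha})$ leaves. \citet{Boppana85} proved this optimal for read-once formulas by bounding the derivative of the acceptance probability, and \citet{DZ} extended his method. The exponent $\alpha$ also governs the shrinkage of read-once formulas \citep{HRY} and their Fourier tails under the uniform distribution \citep{IK,Tal14,Tal17}. Limits with several jumps occur for minimax recursions on Galton--Watson trees \citep{MSt}. To our knowledge, no earlier work gives a trade-off between the number of jumps, the size of the blocks and the rate of convergence.

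\paragraph{Our work.}
We show that $2k+1$ leaves give any staircase with $k$ jumps whose steps meet the diagonal, with no error in the limit. We then show that this economy forces exponentially many levels. For evenly spaced steps we find the whole trade-off, from $2k+1$ leaves and exponential depth to $k^\alpha$ leaves and constant depth.

A bound on the derivative cannot detect this obstacle, because a map whose slope never exceeds $2$ can converge quickly to a staircase with any number of steps. What matters is how rapidly the slope can oscillate. We control this by bounding the polynomial of a tree at complex arguments.

\subsection{Iterative constructions}

A \emph{tree} is a rooted binary tree with AND and OR gates and a distinct variable at each leaf. A single leaf is allowed. We write $|T|$ for the number of leaves of $T$, and $f_T(p)$ for the probability that $T$ outputs $1$ when its leaves are independently $1$ with probability $p$.

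A \emph{construction with at most $d$ leaves} is a probability distribution on trees with $|T|\le d$. Its polynomial is $f=\E f_T$, and $\K_d$ denotes the convex set of all such polynomials. The same distribution is used at every level. Throughout, we work with levels of infinite width, as in Sections 3 and 4 of \citet{PPV}. If a fraction $p$ of the inputs fire, then a fraction $f^{(L)}(p)$ of the items at level $L$ fire, where $f^{(L)}$ is the $L$-th iterate of $f$.

\subsection{Results}

Let $\phi=(1+\sqrt5)/2$ and
\[
\alpha=\frac{1}{1-\log_2\phi}=3.2706\ldots,\qquad
\mu=\mu(k,d)=\left(\frac{k^\alpha}{d}\right)^{1/(\alpha-1)}.
\]
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We make no attempt to optimize them.

\begin{defn}
A \emph{staircase with $k\ge1$ jumps} takes the value $p_i$ on $(a_i,a_{i+1})$, where $0=a_0<a_1<\dots<a_{k+1}=1$ and $0=p_0<p_1<\dots<p_k=1$. It is \emph{admissible} if $a_i\le p_i\le a_{i+1}$ for all $i$. A construction \emph{converges} to it if $f^{(L)}(p)\to p_i$ for all $i$ and all $p\in(a_i,a_{i+1})$.
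\end{defn}

\begin{theorem}\label{thm:exact}
An admissible staircase with $k$ jumps is the limit of a construction with at most $d$ leaves if and only if $d\ge 2k+1$.
\end{theorem}

To discuss speed, consider the staircase $S_k$ that rounds $p$ to the nearest multiple of $1/k$.

\begin{defn}
$L(k,d)$ is the least $L$ for which some $f\in\K_d$ satisfies
\[
|f^{(L)}(p)-j/k|\le \frac1{8k}\quad\text{whenever } p\in[0,1],\ j\in\{0,\dots,k\} \text{ and } |p-j/k|\le\frac1{4k}.
\]
\end{defn}

The following is our main result.

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $d\ge2k+1$,
\[
c\,e^{c\mu(k,d)}\le L(k,d)\le C e^{C\mu(k,d)}.
\]
\end{theorem}

Thus blocks of the minimum size need $e^{\Theta(k)}$ levels, and even blocks with $k^3$ leaves need superpolynomially many. Polynomial depth is possible exactly when $d=\Omega(k^\alpha/(\log k)^{\alpha-1})$. Constant depth is possible exactly when $d=\Omega(k^\alpha)$.

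Theorem \ref{thm:main} is immediate from the next two theorems. The lower bound needs neither even spacing nor exact convergence. Say that a map \emph{halves} a closed interval $U\subseteq[0,1]$ of positive length if it sends $U$ into a subinterval of $U$ of at most half the length.

\begin{theorem}\label{thm:lower}
If $f\in\K_d$ and $f^{(L)}$ halves $k$ pairwise disjoint intervals, then $L\ge c\,e^{c\mu(k,d)}$.
\end{theorem}

The upper bound is attained by one construction that works for every accuracy.

\begin{theorem}\label{thm:upper}
For all $k\ge1$ and $d\ge 2k+1$, some $f\in\K_d$ converges to $S_k$ at the following rate. If $0<\ve,\delta\le1/2$ and $p$ is at least $\ve/k$ from every jump, then
\[
|f^{(L)}(p)-S_k(p)|\le\delta/k\qquad\text{for all } L\ge Ce^{C\mu(k,d)}\log\frac1{\ve\delta}.
\]
\end{theorem}

The main ingredient of the lower bound is a complex version of Boppana's theorem. Put
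\[
\theta=\phi/\sqrt5=0.7236\ldots,\qquad W(x)=(x(1-x))^\theta .
\]

\begin{theorem}\label{thm:complex}
There is an absolute constant $\rho_0>0$ such that for all $f\in\K_d$ and $0<\rho\le\rho_0$,
\[
\int_0^1\max_{z\in\mathbb C,\ |z-x|\le\rho W(x)}|f'(z)|\,dx\le C\exp(Cd\rho^\alpha).
\]
\end{theorem}

Finally, we return to a single jump. A construction converges \emph{quadratically} to the $t$-threshold if $O(\log n+\log s)$ levels give error at most $2^{-s}$ whenever $|p-t|\ge1/n$. Here the implied constant may depend on the construction. For small $t$, \citet{PPV} proved that $1/\sqrt{2t}$ leaves are necessary, gave a construction with about $2/\sqrt t$ leaves, and asked whether it is optimal. Let $D_d$ be the AND of two ORs with $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ leaves. For $d\ge4$, let $t_d$ be the unique fixed point of $f_{D_d}$ in $(0,1)$.

\begin{theorem}\label{thm:quad}
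Let $d\ge4$ and $0<t<1$. Some construction with at most $d$ leaves converges quadratically to the $t$-threshold if and only if $t_d\le t\le1-t_d$.
\end{theorem}

Their construction mixes $D_{2j}$ and $D_{2j+2}$, so it is optimal to within one leaf.

Section \ref{sec:poly} develops the properties of tree polynomials that we need and proves Theorem \ref{thm:complex}. Section \ref{sec:stairs} treats staircases, Section \ref{sec:quad} treats thresholds, and Section \ref{sec:discuss} lists some open questions.

\section{Polynomials of AND/OR trees}\label{sec:poly}

Every $f\in\K_d$ has degree at most $d$, is increasing on $[0,1]$, and fixes $0$ and $1$. In particular, its orbits are monotone and converge to fixed points. Exchanging AND and OR shows that $1-f(1-p)$ is also in $\K_d$. If some leaves of a tree are set to constants, it simplifies to a constant or to a tree on some of the remaining leaves.

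\subsection{Mixtures near the identity}

Choosing between AND and OR by a fair coin preserves the firing probability, as in the random trees of \citet{PW}. We use this to simulate negative weights. Define the \emph{cost} of a finite family of real coefficients $(c_T)$ to be
\[
\sum_{c_T>0}c_T+\sum_{c_T<0}|T|\,|c_T| .
\]
For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:mix}
Let $g=\sum_{|T|\le d}c_T(f_T-p)$, where the coefficients have cost at most $\Lambda$ and $\Lambda>0$. Then $p+g/\Lambda\in\K_d$. Every polynomial $Q$ of degree at most $d$ with $Q(0)=Q(1)=0$ has such a representation of cost at most $d\|Q\|$.
\end{lemma}

\begin{proof}
We have $f_{A\wedge B}+f_{A\vee B}=f_A+f_B$. For an internal node $v$ of $T$, let $\widetilde T_v$ be the subtree at $v$ with only its top gate switched. Summing the identity over all $|T|-1$ internal nodes and cancelling gives
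\[
f_T+\sum_v f_{\widetilde T_v}=|T|\,p .
\]
Hence $p-(f_T-p)/|T|=(p+\sum_vf_{\widetilde T_v})/|T|$ lies in $\K_d$. So do $p$ and $p+(f_T-p)$, and the first claim follows by convexity. For the second, write $Q=\sum_{i\ge1} q_ip^i=\sum_{i\ge1} q_i(p^i-p)$ and note that $p^i$ is the polynomial of an AND of $i$ leaves.
\end{proof}

\subsection{A local bound in the complex plane}

Let $\beta=\alpha/(\alpha-1)=1/\log_2\phi$ and $G(x)=W(x)/x$. Put
\[
a=\theta\beta=1.04229\ldots,\qquad b=(1-\theta)\beta=0.39812\ldots .
\]
\citet{Boppana85} proved the analogue of the next inequality for the binary entropy in place of $W$ (see also \citealp{Boppana23}), and applied it gate by gate with H\"older's inequality. We follow his scheme. As in \citet{DZ}, we adapt the potential function to the problem. The power $W$ lets us absorb the second-order term that appears at complex arguments.

\begin{lemma}\label{lem:potential}
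For $u,w\in(0,1)$, we have $G(u)^\beta+G(w)^\beta\le G(uw)^\beta$.
\end{lemma}

\begin{proof}
Let $\psi(s)=G(e^{-s})^\beta=e^{bs}(1-e^{-s})^a$. We must show that
\[
\Delta(s,t)=\psi(s+t)-\psi(s)-\psi(t)\ge0\qquad\text{for }0<s\le t.
\]
The ratio $G(x^2)/G(x)=x^{\theta-1}(1+x)^\theta$ is smallest at $x=(1-\theta)/(2\theta-1)=1/\phi$, where it equals $\phi=2^{1/\beta}$. Thus $\psi(2s)\ge2\psi(s)$ for all $s>0$.

With $y=1/(e^s-1)$, differentiation gives
\[
\psi'/\psi=b+ay,\qquad \psi''/\psi=a(a-1)y^2-a(1-2b)y+b^2 .
\]
The quadratic has roots $3.893\ldots$ and $0.923\ldots$, which correspond to $s_1=0.2285\ldots$ and $s_2=0.7338\ldots$. So $\psi$ is convex on $[0,s_1]$, concave on $[s_1,s_2]$, and convex on $[s_2,\infty)$. Evaluating at these two points,
\[
\psi(s_1)/s_1=0.915\ldots<0.921\ldots=\psi'(s_2)=\min_{s\ge s_1}\psi'(s).
\]

Suppose $s\le s_1$. Since $\psi(0)=0$, convexity gives $\psi'\ge\psi(s)/s$ on $[s,s_1]$. On $[s_1,\infty)$ we have $\psi'\ge\psi(s_1)/s_1\ge\psi(s)/s$. Integrating over $[t,t+s]$ gives $\Delta(s,t)\ge0$.

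Suppose $s>s_1$. The function $\Delta$ increases in either variable once that variable exceeds $s_2$, so we may assume $s,t\in[s_1,s_2]$. Then concavity gives $\psi(s)+\psi(t)\le2\psi((s+t)/2)\le\psi(s+t)$.
\end{proof}

A \emph{formula} is a tree in which some leaves may be negated. Its polynomial is defined as before. By De Morgan's laws, $1-f_F$ is the polynomial of a formula whenever $f_F$ is.

\begin{lemma}\label{lem:local}
Let $F$ be a formula, let $x\in(0,1)$, and let $z\in\mathbb C$ satisfy $|z-x|\le\rho W(x)$. If $\ve=\rho|F|^{1/\alpha}$ is at most $1/200$, then
\[
|f_F(z)-f_F(x)|\le2\ve\,W(f_F(x)).
\]
\end{lemma}

\begin{proof}
Let $\delta=|f_F(z)-f_F(x)|/W(f_F(x))$. We prove the stronger bound
\begin{equation}\label{eq:ind}
\delta^\alpha\le\ve^\alpha(1+200\ve)
\end{equation}
by induction on $|F|$. It holds for a leaf. Negation does not change $\delta$, so assume $F=F_1\wedge F_2$ with $|F_2|\le|F_1|$. Define $\delta_i$ and $\ve_i$ for $F_i$ in the same way, and put $u=f_{F_1}(x)$ and $w=f_{F_2}(x)$. Expanding the product $f_{F_1}(z)f_{F_2}(z)$ gives
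\[
\delta\le\kappa_1\delta_1+\kappa_2\delta_2+\kappa_3\delta_1\delta_2,\qquad
\kappa_1=\frac{G(u)}{G(uw)},\quad\kappa_2=\frac{G(w)}{G(uw)},\quad\kappa_3=\kappa_1G(w).
\]
Lemma \ref{lem:potential} says that $\kappa_2^\beta\le1-\kappa_1^\beta$. Also $\kappa_1=w^{1-\theta}\left(\frac{1-u}{1-uw}\right)^\theta\le w^{1-\theta}$, so $\kappa_3\le(1-w)^\theta$. Since $a>1$ and $2^{-\beta}<b<1$,
\[
\kappa_3^\beta\le1-w\le\frac{1-w^b}{b}\le2^\beta(1-\kappa_1^\beta).
\]
Therefore $\delta\le\kappa_1\delta_1+(1-\kappa_1^\beta)^{1/\beta}(1+2\delta_1)\delta_2$, and H\"older's inequality yields
\[
\delta^\alpha\le\delta_1^\alpha+(1+2\delta_1)^\alpha\delta_2^\alpha .
\]
The extra factor multiplies only the smaller subformula, which has room for it. Indeed, $\delta_1\le2\ve$ and $\ve_2\le2^{-1/\alpha}\ve\le0.81\ve$, so
\[
(1+2\delta_1)^\alpha\delta_2^\alpha\le(1+20\ve)(1+162\ve)\,\ve_2^\alpha\le(1+200\ve)\,\ve_2^\alpha .
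\]
As $\delta_1^\alpha\le(1+200\ve)\ve_1^\alpha$ and $\ve_1^\alpha+\ve_2^\alpha=\ve^\alpha$, this proves \eqref{eq:ind}.
\end{proof}

\subsection{An integrated bound on the derivative}

A pointwise bound would lose a factor polynomial in $k$ in Theorem \ref{thm:lower}. To avoid this loss we use the fact that $f_T'$ has integral $1$, together with the following decomposition.

\begin{lemma}\label{lem:split}
Let $s,B\ge1$ and let $T$ be a tree with $|T|\le Bs$. Then
\[
f_T'=\sum_{i=1}^rJ_i\,f_{T_i}'\qquad\text{with } r\le10B,
\]
where each $T_i$ is a tree with at most $s$ leaves, and each $J_i$ is $1$ or the polynomial of a formula with at most $|T|$ leaves.
\end{lemma}

\begin{proof}
Assume $|T|>s$, since otherwise one term suffices. Give each leaf its own probability. Then $f_T'$ is the sum of the partial derivatives over the leaves, and we collect these into groups.

Write $f_v$ for the polynomial of the subtree at a node $v$. The derivative of the output probability with respect to the probability at $v$ is a product $I_v$ over the siblings $u$ of the nodes on the path from $v$ to the root. The factor is $f_u$ under an AND gate and $1-f_u$ under an OR gate. The leaves below $v$ contribute $I_vf_v'$. The leaves below $v$ but not below a given descendant $w$ contribute
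\[
I_v(1-f_w)f_{A_0}'+I_vf_wf_{A_1}',
\]
where $A_0$ and $A_1$ are obtained from the subtree at $v$ by setting $w$ to $0$ and to $1$. A term with constant $A_i$ vanishes. Each coefficient is the polynomial of an AND of formulas on disjoint sets of leaves of $T$, as required.

Call a node \emph{big} if it has more than $s$ leaves below it. At most $B$ big nodes have no big child. Their children give at most $2B$ groups of the first kind. Fewer than $B$ nodes have two big children. Hence the nodes with exactly one big child form at most $2B$ maximal vertical paths, and every remaining leaf lies in a small subtree hanging from one of these paths.

Cut each path greedily into segments from which at most $s$ leaves hang. Two consecutive segments carry more than $s$ leaves, so a path carrying $n$ leaves has at most $1+2n/s$ segments. This gives at most $4B$ groups of the second kind, and $r\le2B+8B$.
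\end{proof}

For a polynomial $g$ and a given $\rho$, write $g^*(x)=\max\{|g(z)|:|z-x|\le\rho W(x)\}$.

\begin{proof}[Proof of Theorem \ref{thm:complex}]
By convexity it suffices to treat a single tree $T$. Since $1-\theta<0.28$ and $1/\alpha>0.3$, we can fix an integer $B$ with $(10B)^{1-\theta}<B^{1/\alpha}$. Put $s=(200\rho)^{-\alpha}/B$, and choose $\rho_0$ so that $s\ge2$.

\medskip\noindent\emph{Small trees.} Suppose $|T|\le s$. Let $h\ge0$ be the least integer with $|T|\le B^h$, so that $\rho B^{h/\alpha}\le1/200$. Apply Lemma \ref{lem:split} recursively. After $j$ rounds, $0\le j\le h$, we have
\[
f_T'=\sum_{v\in\mathcal V_j}P_v\,f_{T_v}',\qquad|\mathcal V_j|\le(10B)^j,\qquad|T_v|\le B^{h-j}.
\]
Here $P_v=1$ for $j=0$. For $j\ge1$, the term $v$ comes from a term $\bar v\in\mathcal V_{j-1}$, and $P_v=P_{\bar v}J_v$, where $J_v$ involves at most $B^{h-j+1}$ leaves.

Fix $x\in(0,1)$ and $|z-x|\le\rho W(x)$. Let $\delta_j=B^{-(j-1)/\alpha}/100$. For $v\in\mathcal V_j$, Lemma \ref{lem:local} gives
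\[
|J_v(z)-J_v(x)|\le\delta_jJ_v(x)^\theta,\qquad|J_v(z)|\le(1+\delta_j)J_v(x)^\theta .
\]
The sums $\Sigma_j=\sum_{v\in\mathcal V_j}P_v(z)f_{T_v}'(x)$ start at $\Sigma_0=f_T'(x)$. They end at $\Sigma_h=f_T'(z)$, because the last trees are single leaves. Since $\prod_j(1+\delta_j)\le2$,
\[
|\Sigma_j-\Sigma_{j-1}|=\Big|\sum_{v\in\mathcal V_j}P_{\bar v}(z)\big(J_v(z)-J_v(x)\big)f_{T_v}'(x)\Big|
\le2\delta_j\sum_{v\in\mathcal V_j}P_v(x)^\theta f_{T_v}'(x).
\]
The right side does not depend on $z$. By H\"older's inequality,
\[
\sum_{v\in\mathcal V_j}\int_0^1P_v^\theta f_{T_v}'\le
\Big(\sum_v\int_0^1P_vf_{T_v}'\Big)^{\theta}\Big(\sum_v\int_0^1f_{T_v}'\Big)^{1-\theta}=|\mathcal V_j|^{1-\theta}.
\]
Thus $\int_0^1(f_T')^*\le C_1$, where $C_1=1+2\sum_{j\ge1}\delta_j(10B)^{j(1-\theta)}$ is finite by the choice of $B$.

\medskip\noindent\emph{Large trees.} We show by induction on $n\ge1$ that if $T$ is a constant or a tree with at most $ns/2$ leaves, then $f_T^*\le4^n$ and $\int_0^1(f_T')^*\le C_16^n$. For $|T|\le s$ this follows from Lemma \ref{lem:local} and the previous case. Otherwise, descend repeatedly to the larger child to find a subtree $S$ with $s/2<|S|\le s$. Let $T_0$ and $T_1$ be the results of setting $S$ to $0$ and to $1$. Then
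\begin{align*}
f_T&=(1-f_S)f_{T_0}+f_Sf_{T_1},\\
f_T'&=(1-f_S)f_{T_0}'+f_Sf_{T_1}'+(f_{T_1}-f_{T_0})f_S' .
\end{align*}
By Lemma \ref{lem:local}, both $f_S^*$ and $(1-f_S)^*$ are at most $2$. The inductive hypothesis for $T_0$ and $T_1$ gives $f_T^*\le4^n$ and
\[
\int_0^1(f_T')^*\le4C_16^{n-1}+2\cdot4^{n-1}C_1\le C_16^n .
\]
Taking $n=\lceil2d/s\rceil\le1+Cd\rho^\alpha$ completes the proof.
\end{proof}

\section{Convergence to staircase functions}\label{sec:stairs}

\subsection{Exact staircases from the smallest building blocks}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write the sequence $p_0,a_1,p_1,\dots,a_k,p_k$ as $z_0\le z_1\le\dots\le z_{2k}$. By Lemma \ref{lem:mix}, the polynomial
\begin{equation}\label{eq:plain}
f(p)=p-\frac{1}{(2k+1)2^{2k+1}}\prod_{j=0}^{2k}(p-z_j)
\end{equation}
lies in $\K_{2k+1}$. It fixes every $z_j$, and $f(p)-p$ has sign $(-1)^{j+1}$ on $(z_j,z_{j+1})$. Every orbit in this interval therefore converges to the endpoint with even index, which is the required height.

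Conversely, suppose $f\in\K_d$ converges to the staircase. As orbits are monotone, $f(p)-p$ has the signs just described. Each height is the limit of an orbit, so it is a root of $f(p)-p$. At a jump that is not a height, the sign changes, which gives another root. At a jump that is also a height, the sign is the same on both sides, so the root is multiple. Hence the nonzero polynomial $f(p)-p$ has at least $2k+1$ roots, counted with multiplicity.
\end{proof}

\subsection{A lower bound on the number of levels}

Many steps force many zeros of $f'-1$. Theorem \ref{thm:complex} then makes $f'-1$ exponentially small on some step, and there the construction barely moves its input.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $g=f'-1$, and let $U=[u,v]$ be an interval halved by $f^{(L)}$. Since orbits are monotone, $f(u)\ge u$ and $f(v)\le v$. So $f$ maps $U$ into itself and has a fixed point there. Moreover,
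\begin{equation}\label{eq:slope}
\max_U|g|\ge\frac1{2L},
\end{equation}
for otherwise the derivative of $f^{(L)}$ would exceed $(1-\frac1{2L})^L\ge\frac12$ throughout $U$. Since $f$ is not the identity and has $k$ fixed points, $d\ge k$. Replacing $f$ by $1-f(1-p)$ if necessary, assume that at least $(k-1)/2$ of the halved intervals lie in $[0,1/2]$.

Let $R\ge48/\rho_0$ be an integer, let $\rho=48/R$, and let $\gamma=1/(1-\theta)<4$. Divide $[0,1/2]$ into windows $X_j=[x_{j-1},x_j]$ for $1\le j\le R$, where $x_j=\frac12(j/R)^\gamma$. Their lengths $\ell_j$ satisfy
\[
\frac{j^{\gamma-1}}{2R^\gamma}\le\ell_j\le\frac{2j^{\gamma-1}}{R^\gamma}.
\]
For $x$ in the right half of $X_j$ we have $x(1-x)\ge x_j/4$. Since $\gamma\theta=\gamma-1$, this gives $W(x)\ge\frac18(j/R)^{\gamma-1}$, and so $\rho W(x)\ge3\ell_j$.

Let $k_j$ be the number of halved intervals contained in $X_j$. At most $R$ of the intervals contain one of $x_1,\dots,x_R$, so $\sum_jk_j\ge(k-1)/2-R$.

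Suppose $k_j\ge1$. By Rolle's theorem, $g$ has distinct zeros $\zeta_1,\dots,\zeta_{k_j-1}$ in $X_j$. For $x$ in the right half of $X_j$, apply the maximum principle to $g(z)/\prod_i(z-\zeta_i)$ on the disc $|z-x|\le3\ell_j$. Each factor $|z-\zeta_i|$ is at least $2\ell_j$ on the boundary and at most $\ell_j$ on $X_j$. With \eqref{eq:slope} we obtain
\[
\frac1{2L}\le\max_{X_j}|g|\le2^{1-k_j}g^*(x).
\]
Integrating over these $x$ gives $2^{k_j}\ell_j\le8L\int_{X_j}g^*$. The windows with $k_j=0$ have total length at most $1/2$. By Theorem \ref{thm:complex}, therefore,
\[
\sum_{j=1}^R2^{k_j}\ell_j\le CL\exp(CdR^{-\alpha}).
\]
On the other hand, the AM--GM inequality and $R!\ge(R/e)^R$ give
\[
\sum_{j=1}^R2^{k_j}\ell_j\ge R\Big(\prod_j\ell_j\Big)^{1/R}2^{\sum_jk_j/R}\ge c\,2^{k/(2R)} .
\]
Hence, for an absolute constant $C_2$,
\[
\log_2L\ge\frac k{2R}-C_2dR^{-\alpha}-C_2 .
\]
Choose $R=\lceil K(d/k)^{1/(\alpha-1)}\rceil$, where $K\ge\max\{1,48/\rho_0\}$ is a constant with $K^{\alpha-1}\ge8C_2$. Then $k/(2R)\ge\mu/(4K)$ and $dR^{-\alpha}\le K^{-\alpha}\mu$. It follows that $\log_2L\ge\mu/(8K)-C_2$.
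\end{proof}

\subsection{A matching construction}

Let $Z=\{j/(2k):0\le j\le2k\}$ be the set of heights and jumps of $S_k$.

\begin{defn}
A polynomial $f\in\K_d$ has \emph{drift} $\eta\in(0,1]$ if it fixes every point of $Z$ and, at every other $p\in[0,1]$, the difference $f(p)-p$ has the sign of $-\sin(2\pi kp)$ and absolute value at least $\eta\dist(p,Z)$.
\end{defn}

We will obtain drift $e^{-O(1+\mu)}$ by averaging shifted copies of a sharp threshold against a sinusoidal weight. The amplitude that survives is a Fourier coefficient of the derivative of the threshold. For a polynomial $h$, define
\[
\widehat h(\omega)=\int_0^1h'(y)e^{i\omega y}\,dy,\qquad
\tail(h)=\int_{[0,1/4]\cup[3/4,1]}|h'(y)|\,dy .
\]

\begin{lemma}\label{lem:average}
Let $d\ge2k$, and let $h=\sum_{|T|\le d}c_Tf_T$, where the coefficients sum to $1$ and have cost at most $\Lambda$. Suppose that for some $\omega\ge8\pi k$ and $0<r\le1$,
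\[
|\widehat h(\omega)|\ge r\qquad\text{and}\qquad\tail(h)\le re^{-10k}.
\]
Then some $f\in\K_d$ has drift $r/(6\Lambda)$.
\end{lemma}

\begin{proof}
Note that $\Lambda\ge1$. Put $\tau=\tail(h)$, $\sigma=2\pi k/\omega\le1/4$ and $\xi=\arg\widehat h(\omega)$. Define
\[
F_h(p)=\frac1\sigma\int_0^{1-\sigma}\big(h(s+\sigma p)-h(s)\big)\big(1-\cos(\omega s-\xi)\big)\,ds,\qquad
g(p)=F_h(p)-F_h(1)\,p .
\]

We first bound the cost of $g$. Given a tree $T$, independently set each leaf to $1$ with probability $s$, keep it with probability $\sigma$, and set it to $0$ otherwise. The result is the constant $1$ with probability $f_T(s)$. Thus $f_T(s+\sigma p)-f_T(s)$ is a nonnegative combination of polynomials of trees with at most $|T|$ leaves. The same is true of $F_{f_T}$ (with the same $\omega$ and $\xi$), and its total weight is
\[
F_{f_T}(1)\le\frac2\sigma\int_0^{1-\sigma}\big(f_T(s+\sigma)-f_T(s)\big)\,ds\le2 .
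\]
By linearity, $g$ has a representation as in Lemma \ref{lem:mix} of cost at most $2\Lambda$.

Next we find the shape of $g$. For $p\in[0,1]$,
\[
F_h'(p)=\int_{\sigma p}^{1-\sigma+\sigma p}h'(y)\big(1-\cos(\omega y-\xi-2\pi kp)\big)\,dy .
\]
The same integral over $[0,1]$ equals $1-|\widehat h(\omega)|\cos(2\pi kp)$, and the two differ by at most $2\tau$. Integrating from $0$ gives $|F_h(1)-1|\le2\tau$ and
\[
g(p)=-|\widehat h(\omega)|\,\frac{\sin(2\pi kp)}{2\pi k}+E(p),\qquad E(0)=E(1)=0,\qquad|E'|\le4\tau\ \text{ on }[0,1].
\]

It remains to put the fixed points exactly on $Z$. Let $Q$ be the polynomial of degree at most $2k$ that agrees with $E$ on $Z$. By Lagrange's formula,
\[
\|Q\|\le4\tau\sum_{j=0}^{2k}\frac{2^{2k}(2k)^{2k}}{j!\,(2k-j)!}\le4\tau(4e)^{2k}\le4\tau e^{5k}.
\]
The function $E-Q$ vanishes on $Z$, and its derivative on $[0,1]$ has absolute value at most $4\tau+2k\|Q\|\le12k\tau e^{5k}\le r/8$. Meanwhile $|\sin(2\pi kp)|/(2\pi k)\ge\frac2\pi\dist(p,Z)$. Since $\frac2\pi-\frac18>\frac12$, the polynomial $g-Q$ has the sign of $-\sin(2\pi kp)$ and absolute value at least $\frac r2\dist(p,Z)$.

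Finally, $-Q$ has a representation of cost at most $2k\|Q\|\le1\le\Lambda$. By Lemma \ref{lem:mix}, $f=p+(g-Q)/(3\Lambda)$ lies in $\K_d$.
\end{proof}

We build $h$ from Valiant's polynomial $V(p)=(2p-p^2)^2$, whose interior fixed point is $t_*=2-\phi$. The iterate $V^{(n)}$ is the polynomial of a tree with $4^n$ leaves. The next estimate is the standard analysis of \citet{Valiant}, in the form we need.

\begin{lemma}\label{lem:valiant}
There is a constant $c_0>0$ such that the following holds for all $n\ge0$, with $\lambda=4^{n/\alpha}$. The distance from $V^{(n)}(p)$ to $0$ (if $0\le p<t_*$) or to $1$ (if $t_*<p\le1$) is at most
\[
2\exp\big(-c_0(\lambda|p-t_*|)^{\alpha/2}\big).
\]
\end{lemma}

\begin{proof}
We have $V(p)-p=p(1-p)(p-t_*)(1+\phi-p)$ and $V'(t_*)=4/\phi^2=4^{1/\alpha}$. In a small fixed neighborhood of $t_*$, one step multiplies the distance $y$ from $t_*$ by at least $4^{1/\alpha}(1-Cy)\ge3/2$. These distances grow geometrically, so the product of the factors $1-Cy$ is bounded below by a positive constant. Once the orbit leaves the neighborhood, $O(1)$ further steps bring it within $1/8$ of its limit. This happens at a time $n_0\le\alpha\log_4(1/|p-t_*|)+C$.

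From then on we use $V(p)\le4p^2$ and $1-V(p)\le4(1-p)^2$. They show that the distance to the limit at time $n$ is at most $2\cdot2^{-2^{n-n_0}}$, a bound which is trivial for $n<n_0$. Finally, $2^{n-n_0}\ge c(\lambda|p-t_*|)^{\alpha/2}$.
\end{proof}

The natural frequency of $V^{(n)}$ is $\lambda$. To reach frequency $m\lambda$, we compose it with the majority polynomial
\[
M_m(u)=\sum_{j=m}^{2m-1}\binom{2m-1}ju^j(1-u)^{2m-1-j}.
\]
This polynomial increases from $0$ to $1$ on $[0,1]$, satisfies $1-M_m(u)=M_m(1-u)$, and involves only the monomials $u^m,\dots,u^{2m-1}$. Directly from the definition, for complex $u$,
\begin{equation}\label{eq:maj}
\|M_m\|\le9^m,\qquad|M_m(u)|\le4^{m-1}|u|^m\quad\text{if }|u|\le1\text{ and }|1-u|\le1 .
\end{equation}
The composition $H=M_m\circ V^{(n)}$ is the distribution function of a random variable $Y\in[0,1]$. By \eqref{eq:maj} and Lemma \ref{lem:valiant},
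\begin{equation}\label{eq:tail}
\Pr(|Y-t_*|\ge y)\le\Big(8\exp\big(-c_0(\lambda y)^{\alpha/2}\big)\Big)^m\qquad(y>0).
\end{equation}
Such strong concentration prevents the Fourier transform from decaying too quickly.

\begin{lemma}\label{lem:freq}
There is a constant $K\ge1$ such that for all $n\ge0$ and $m\ge1$, some $\omega\ge m\lambda/K$ satisfies $|\widehat H(\omega)|\ge9^{-m}/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, we can choose $K$ so that $|Y-t_*|\le K/(4\lambda)$ except with probability at most $100^{-m}$. Let $\zeta=\exp(i\lambda(Y-t_*)/K)$. Outside the exceptional event, $|1-\zeta|\le1/4$, so $|1-M_m(\zeta)|=|M_m(1-\zeta)|\le1/4$ by \eqref{eq:maj}. We always have $|M_m(\zeta)|\le9^m$. Hence
\[
|1-\E M_m(\zeta)|\le\tfrac14+(1+9^m)100^{-m}\le\tfrac12 .
\]
Expanding $M_m$ into monomials, we find $j\ge m$ with $|\E\zeta^j|\ge9^{-m}/2$. Take $\omega=j\lambda/K$.
\end{proof}

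\begin{proof}[Proof of Theorem \ref{thm:upper}]
Suppose $f\in\K_d$ has drift $\eta$. It maps each interval between consecutive points of $Z$ into itself. While an orbit is nearer to the jump, its distance from the jump grows by a factor of at least $1+\eta$ per level. Afterwards, its distance from the height is multiplied by at most $1-\eta$ per level. So $O(\eta^{-1}\log\frac1{\ve\delta})$ levels suffice, and it is enough to achieve $\eta=e^{-O(1+\mu)}$.

Let $k_0$ be a large constant. First suppose that $k\le k_0$ or $d\le k_0k$, so that $k=O(1+\mu)$. We use \eqref{eq:plain} with $z_j=j/(2k)$. If $z_j$ is nearest to $p$, then $|p-z_i|\ge|i-j|/(4k)$ for all $i$, and
\[
\prod_{i\ne j}|p-z_i|\ge\frac{j!\,(2k-j)!}{(4k)^{2k}}\ge(4e)^{-2k}.
\]
The drift is therefore $e^{-O(k)}$, as required.

Now suppose $k>k_0$ and $d>k_0k$. Put $A=8\pi K$, with $K$ from Lemma \ref{lem:freq}. Choose the largest $n$ for which
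\[
\lambda=4^{n/\alpha}\le\min\left\{k,\ \left(\frac d{4Ak}\right)^{1/(\alpha-1)}\right\},
\qquad\text{and let}\quad m=\lceil Ak/\lambda\rceil .
\]
Then $\lambda$ is at least half of this minimum, so we can make it exceed any given constant by choosing $k_0$ large. We have $k\le m\lambda$ and $m\le2Ak/\lambda=O(1+\mu)$. Lemma \ref{lem:freq} provides $\omega\ge8\pi k$ with $|\widehat H(\omega)|\ge9^{-m}/2$.

The polynomial $H$ is a combination of the powers $(V^{(n)})^j$ for $m\le j<2m$. The coefficients sum to $1$, and their absolute values sum to at most $9^m$. Each power is the polynomial of an AND of $j$ copies of Valiant's tree. Its number of leaves is at most
\[
2m\lambda^\alpha\le4Ak\lambda^{\alpha-1}\le\min\{d,\,4Ak^\alpha\}.
\]
Put $\nu=\exp(-c_0(\lambda/8)^{\alpha/2})$, and note that both $1/4$ and $3/4$ are more than $1/8$ away from $t_*$. We apply Lemma \ref{lem:average} in one of two ways.

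\medskip\noindent\emph{Case 1: $m\ge\ln k$.} Take $h=H$ and $r=9^{-m}/2$. Since $\alpha/2>1$ and $\lambda$ is large, $8\nu\le e^{-10\lambda}/18$. By \eqref{eq:tail},
\[
\tail(h)\le(8\nu)^m\le18^{-m}e^{-10k}\le re^{-10k}.
\]
The cost is at most $4Ak^\alpha9^m=e^{O(m)}$, so the drift is $e^{-O(m)}$.

\medskip\noindent\emph{Case 2: $m<\ln k$.} Here we avoid negative coefficients. By linearity, one of the powers $h=(V^{(n)})^j$ has $|\widehat h(\omega)|\ge r$ with $r=81^{-m}/2$. It is the polynomial of a single tree, so its cost is $1$. By Lemma \ref{lem:valiant},
\[
\tail(h)=h(1/4)+1-h(3/4)\le2\nu+2j\nu\le4m\nu .
\]
Now $\lambda\ge k/m>k/\ln k$ and $\alpha/2>3/2$. For large $k$ we thus have $\tail(h)\le\exp(-k^{3/2})\le re^{-10k}$. Again the drift is $e^{-O(m)}$.
\end{proof}

\section{Quadratic convergence to threshold functions}\label{sec:quad}

For a single jump, the exact answer comes from the fact that $D_d$ dominates every tree that can take part in a quadratically convergent construction.

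\begin{proof}[Proof of Theorem \ref{thm:quad}]
Write $q=1-p$. We first consider a mixture $f$ of $D_j$ and $D_{j+1}$, where $j\ge4$. It has $f'(0)=f'(1)=0$, so $f(p)-p$ changes sign from negative to positive in $(0,1)$. As a polynomial in $q$, the difference $p-f(p)$ is a mixture of expressions
\[
-q+q^u+q^v-q^{u+v},\qquad2\le u,v<j\le u+v .
\]
By Descartes' rule of signs it has at most two positive roots, with multiplicity, and one is $q=1$. So $f(p)-p$ has exactly one root in $(0,1)$, and it is simple. The same holds for the trees $\overline D_j$ obtained by exchanging AND and OR. It also holds for mixtures of $D_4$ and $\overline D_4$: there $f(p)-p$ has degree at most four, vanishes at $0$ and $1$, and has an odd number of roots between them. The argument of Lemma \ref{lem:valiant}, with different constants, shows that each of these mixtures converges quadratically to the threshold at its interior fixed point.

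If $t_d\le t\le1-t_d$, then $f_{D_d}(t)\ge t\ge f_{\overline D_d}(t)$. Hence some mixture of two neighbors in the list $D_d,\dots,D_4,\overline D_4,\dots,\overline D_d$ fixes $t$. This proves sufficiency.

Conversely, let $f\in\K_d$ converge quadratically to the $t$-threshold. Then $f(t)=t$. Also $f'(0)=0$, since otherwise $f(p)/p$ is bounded below and the error decays at most geometrically. So $f_T'(0)=0$ for each tree $T$ in the support.

Write such a $T$ as an OR of one or more subtrees, none of which has an OR gate at its root. None is a single leaf, as that would give $f_T(p)\ge p$. Hence $T=\bigvee_i(A_i\wedge B_i)$. If $T$ fires, then some leaf of an $A_i$ fires and some leaf of a $B_i$ fires. Letting $u$ be the total number of leaves in the $A_i$, we get
\[
f_T(p)\le(1-q^u)(1-q^{d-u})\le f_{D_d}(p),
\]
where the second inequality uses the convexity of $u\mapsto q^u$. Therefore $f(p)<p$ on $(0,t_d)$, and $t\ge t_d$. Exchanging AND and OR gives $t\le1-t_d$.
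\end{proof}

\section{Discussion}\label{sec:discuss}

Blocks with $d$ leaves can produce about $d/2$ jumps in the limit, but only $\Theta(d^{1/\alpha})$ steps within a sufficiently large constant number of levels. Several questions remain.

\begin{enumerate}
\item Our lower bound concerns the largest block, which we take as the measure of coordination. Average size behaves differently. Using a construction with $O(k^\alpha)$ leaves and constant drift with probability $k^{-\alpha}$, and a single leaf otherwise, gives constant average size and rounds in $O(k^\alpha)$ levels. Is the product of average size and depth always $\Omega(k^\alpha)$?

\item Theorem \ref{thm:lower} uses the fact that all levels share one distribution. How much depth is saved if the distribution may change from level to level?

\item With finite width, sampling noise competes with the drift that holds the activity on a step. What is the least width that supports $k$ steps with $d$ leaves?

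\item Does $\ln L(k,d)/\mu(k,d)$ tend to a limit when both $d/k$ and $k^\alpha/d$ tend to infinity?
\end{enumerate}

\end{document}
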